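# How many points does it take to fool moments? An additive law for count and fineness, with the sharp constant π

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a distribution on $b$ points of the unit ball of $\mathbb R^d$. An adversary must move all of its mass at least $\varepsilon$ away from those points while keeping its moments. We determine the order $N^*$ at which every such attempt fails. Chebyshev localisation gives $O(\varepsilon^{-1}\log b)$, a product of fineness and count. We prove that the two costs can be added instead: in every dimension and for every $k\ge1$,
$$N^*\le \gamma_k/\varepsilon+2(k+1)\,b^{1/(k+1)},$$
where $\gamma_k\le4k$ is twice a Bessel zero and $\gamma_1=\pi$. With matching examples this gives, for $b\ge1/\varepsilon\ge2$,
$$N^*\asymp\frac1\varepsilon\min\Big\{d,\ \frac{\log b}{\log(1/\varepsilon)}\Big\}.$$

For $d\ge4$ and $\varepsilon^{-1}\ll b\le\varepsilon^{-2}$ we obtain two terms, $N^*=\pi/\varepsilon+\Theta(b\varepsilon)$. Two interlaced regular polygons are therefore an asymptotically optimal attack until $b$ reaches order $\varepsilon^{-2}$. The constant jumps there, and, for $d\ge6$, again at $\varepsilon^{-3}$.

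The upper bounds come from an eigenvalue comparison for moment matrices, in which Macaulay's theorem on Hilbert functions takes the place of a curvature assumption. They also give the optimal order for identifying separated atoms from exact moments.

## 1. Introduction

Kaleche [1] argues that the moment order needed to see a change is set by the fineness of its features and hardly at all by their number. The evidence is a Chebyshev bound $\log(1/f)/(2\varepsilon)$ for one feature of scale $\varepsilon$ and mass $f$, a Gauss-quadrature construction, and a planar experiment.

This leaves open the exchange rate between count and fineness. A window of $b$ points has $f=1/b$, so the Chebyshev bound suggests that each doubling of the window buys the adversary a further $c/\varepsilon$ moments. In fixed dimension this cannot go on for ever, but in a high-dimensional embedding space there is room for very many separated points. We therefore ask: *with the dimension unrestricted, how many points are needed before a window can be displaced by $\varepsilon$ without changing its first $N$ moments?*

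For large $N\varepsilon$ the answer is $(1/\varepsilon)^{\Theta(N\varepsilon)}$, where localisation suggests $e^{\Theta(N\varepsilon)}$. Our contributions:

1. **A comparison theorem** (§3). One rank inequality for one moment matrix forces a measure to obey the resolution bound of the sphere $S^k$, whatever the ambient dimension.
2. **The count–fineness law** (§3). We determine $N^*$ up to absolute constants for all $b$, $d$ and $\varepsilon\le1/2$.
3. **A sharp constant and two transitions** (§4). The product $\varepsilon N^*$ tends to $\pi$ throughout $\varepsilon^{-1}\ll b\ll\varepsilon^{-2}$, and jumps at the exponents $2$ and $3$.
4. **A limit on the law** (§5). It fails if a small fraction of the mass may stay behind.
5. **Consequences for windows** (§6). We bound the degrees of separation, interpolation and identification, and show that equal weights do not change the law.

**Quoted results.** Apart from textbook facts, the proofs use Macaulay's theorem, Cheng's eigenvalue comparison and V. Markov's coefficient bound. Each is stated where it is needed. Nothing rests on numerical evidence.

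## 2. Setup and related work

**The quantity.** Let $B$ be the closed unit ball of $\mathbb R^d$, and let $0<\varepsilon\le1/2$. Measures are probability measures unless called signed. Two measures *agree through order $N$* if they give the same integral to every polynomial of total degree at most $N$. Put
$$\operatorname{gap}(\mu,\nu)=\operatorname{dist}(\operatorname{supp}\mu,\operatorname{supp}\nu).$$
Consider all pairs $\mu,\nu$ on $B$ such that $\mu$ has at most $b$ atoms and no other mass, and $\operatorname{gap}(\mu,\nu)\ge\varepsilon$. We write $N^*=N^*(b,\varepsilon,d)$ for the least $N$ such that no such pair agrees through order $N$. The weights of $\mu$ are arbitrary, and $\nu$ need not be atomic.

**Ranks.** Let $V_n\subset L^2(\mu)$ be the image of the real polynomials of degree at most $n$, with $V_{-1}=0$. Set
$$h(n)=\dim V_n,\qquad w_n=h(n)-h(n-1).$$
Thus $h(n)$ is the rank of the moment matrix $(\int x^{\alpha+\beta}d\mu)_{|\alpha|,|\beta|\le n}$, and $w_0=1$. For a measure on $b$ points, $h(n)\le b$.

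**Constants.** Let $\gamma_k$ be twice the first positive zero of the Bessel function $J_{k/2-1}$. Then $\gamma_k^2/4$ is the first Dirichlet eigenvalue of the unit ball of $\mathbb R^k$. We have $\gamma_1=\pi$, $\gamma_2=4.809\ldots$ and $\gamma_3=2\pi$. The trial function $1-|x|^2$ gives $\gamma_k^2\le2k(k+4)$, so $\gamma_k\le4k$.

**Classical bounds.** Three kinds of estimate are available.

- Prony's method needs order about $2b$, with no separation hypothesis [2].
- Ingham-type inequalities identify separated atoms at order $C_d/\varepsilon$, on the torus [2, 3] and on the sphere [4]. Bessel zeros appear in such inequalities with an index set by the ambient dimension [5, 6].
- A squared Chebyshev polynomial, localised as in [1] at an atom of mass at least $1/b$, gives $N^*=O(\varepsilon^{-1}\log 2b)$.

We know of no earlier bound that improves on the minimum of $b$, $d/\varepsilon$ and $\varepsilon^{-1}\log 2b$ by more than a constant factor.

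**Related work.** The Gegenbauer zero in Theorem 1 is the one in the covering-radius bound for spherical designs of Fazekas and Levenshtein [7]; see also Yudin [8]. Transplanting a model eigenfunction under a volume-growth condition is Cheng's idea [9]. The commutator computation in Lemma 1 is familiar from variance estimates for orthogonal polynomial ensembles [10].

Hilbert functions were applied to the truncated moment problem by di Dio and Kummer [11]. Eliahou and Mazumdar [12] used Macaulay's theorem as a growth condition for sumsets. The new step here is to turn that growth condition into a Euclidean distance bound.

## 3. A count–fineness law for moments

The first lemma reduces the problem to an inequality for sequences.

**Lemma 1 (the gap is bounded by a Rayleigh quotient).** *Let $\mu$ on $B$ and $\nu$ on $\mathbb R^d$ agree through order $2L$. Let $(g_n)_{n\ge0}$ be real, with $g_0\ne0$ and $g_n=0$ for $n\ge L$. If*
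$$\sum_{n\ge0}w_n\big[\,2g_ng_{n+1}-t\,(g_n^2+g_{n+1}^2)\,\big]\ge0, \tag{1}$$
*then $\operatorname{gap}(\mu,\nu)^2\le2(1-t)$.*

*Proof.* Write $\Delta=\operatorname{gap}(\mu,\nu)$. Let $\Pi_n$ be the orthogonal projection onto $V_n\ominus V_{n-1}$. Represent an orthonormal basis of this space by polynomials $p_{n,1},\dots,p_{n,w_n}$ of degree at most $n$. The operator $G=\sum_n g_n\Pi_n$ has kernel
$$G(x,y)=\sum_{n<L}g_n\sum_jp_{n,j}(x)p_{n,j}(y).$$
By the definition of the gap,
$$\iint\big(|x-y|^2-\Delta^2\big)G(x,y)^2\,d\mu(x)\,d\nu(y)\ge0.$$
The integrand has degree at most $2L$ in $y$, so we may replace $\nu$ by $\mu$. Let $X_i$ be multiplication by $x_i$ on $L^2(\mu)$. The commutator $[X_i,G]$ has kernel $(x_i-y_i)G(x,y)$. In Hilbert–Schmidt norm, therefore,
$$\Delta^2\sum_nw_ng_n^2\le\sum_{i=1}^d\|[X_i,G]\|^2.$$

Since $X_i$ is self-adjoint and maps $V_n$ into $V_{n+1}$, we have $\Pi_lX_i\Pi_n=0$ for $|l-n|\ge2$. The $(l,n)$ block of the commutator is $(g_n-g_l)\Pi_lX_i\Pi_n$. With $a_n=\sum_i\|\Pi_{n+1}X_i\Pi_n\|^2$ and $a_{-1}=0$, we obtain
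$$\Delta^2\sum_nw_ng_n^2\le2\sum_na_n(g_n-g_{n+1})^2. \tag{2}$$
The dimension now drops out, because
$$a_{n-1}+a_n\le\sum_i\|X_i\Pi_n\|^2=\sum_j\int|x|^2p_{n,j}^2\,d\mu\le w_n.$$
Apply (2) to $(g_n)$ and to the shifted sequence $(g_{n+1})$, and add:
$$\Delta^2\sum_nw_n(g_n^2+g_{n+1}^2)\le2\sum_n(a_n+a_{n-1})(g_n-g_{n+1})^2\le2\sum_nw_n(g_n-g_{n+1})^2.$$
By (1), the right side is at most $2(1-t)\sum_nw_n(g_n^2+g_{n+1}^2)$. This last sum is positive, since $w_0g_0^2>0$. ∎

The bound $\sum w_n\le b$ alone would allow $w_n$ to grow exponentially on $[0,L]$, at rate about $(\log b)/L$. Lemma 1 would then only recover the Chebyshev estimate. But the ranks of a moment matrix cannot grow in this way: slow growth at one degree constrains all later degrees.

Order the monomials of each degree in $y_1,y_2,\dots$ by declaring $y^\alpha<y^\beta$ when $\alpha_i<\beta_i$ at the largest index where they differ. We use Macaulay's theorem in the following form ([13]; [14, Theorem 2.2]).

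> Let $A=\bigoplus_{n\ge0}A_n$ be a commutative graded algebra over the field $A_0$, generated by the finite-dimensional space $A_1$. Take the first $\dim A_n$ monomials in each degree $n$. The resulting set is closed under taking divisors.

**Lemma 2 (growth of the ranks).** *Let $k,m\ge1$, and suppose $w_l<\binom{l+k}{k}$ for some $l\le m$. Then*
$$r\,w_{m-1+r}\le(r+k-1)\,w_{m-2+r}\qquad(r\ge1). \tag{3}$$
*In particular, if $w_n\le n$, then $w_n\ge w_{n+1}\ge w_{n+2}\ge\cdots$.*

*Proof.* Multiplication of functions makes $\bigoplus_nV_n/V_{n-1}$ a graded algebra generated in degree one. Let $\mathcal O$ be its set of monomials from Macaulay's theorem. The part $\mathcal O_n$ of degree $n$ has $w_n$ elements.

We have $l\ge1$, since $w_0=1$. The first $\binom{l+k}{k}$ monomials of degree $l$ are those in $y_1,\dots,y_{k+1}$, and the last of them is $y_{k+1}^l$. So $\mathcal O_l$ involves only these variables and omits $y_{k+1}^l$. By closure under divisors, every member of $\mathcal O$ of degree at least $m$ involves only $y_1,\dots,y_{k+1}$, and has exponent at most $m-1$ in $y_{k+1}$.

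Let $n=m-1+r$. Each $y^\beta\in\mathcal O_n$ thus has $\rho:=\beta_1+\dots+\beta_k\ge r$. Let it distribute one unit of weight, sending $\beta_i/\rho$ to $y^\beta/y_i$ for each $i\le k$ with $\beta_i>0$. All senders to a given $y^\alpha\in\mathcal O_{n-1}$ have the same $\rho=\alpha_1+\dots+\alpha_k+1$. Hence $y^\alpha$ receives at most
$$\sum_{i\le k}\frac{\alpha_i+1}{\rho}=\frac{\rho+k-1}{\rho}\le\frac{r+k-1}{r}.$$
Summing over $\mathcal O_{n-1}$ gives (3). The last assertion is the case $k=1$, $l=m=n$. ∎

The coefficients in (3) are those of the Gegenbauer polynomials of $S^k$. These are defined by $C_0=1$, $C_1=t$ and
$$(r+k-1)\,(tC_r-C_{r+1})=r\,(C_{r-1}-tC_r)\qquad(r\ge1). \tag{4}$$
Let $\cos\vartheta_{k,R}$ be the largest zero of $C_R$, with $0<\vartheta_{k,R}\le\pi/2$.

**Theorem 1 (rank comparison).** *Let $k,m,R\ge1$ be integers. Let $\mu$ be a measure on $B$ with*
$$h(m)<\binom{m+k+1}{k+1}. \tag{5}$$
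*If a measure $\nu$ on $\mathbb R^d$ agrees with $\mu$ through order $2(m+R-1)$, then*
$$\operatorname{gap}(\mu,\nu)\le2\sin\frac{\vartheta_{k,R}}2\le\frac{\gamma_k}{2R}.$$

Condition (5) says that one moment matrix has smaller rank than it would for a solid body in $\mathbb R^{k+1}$. Nothing is assumed about density or regularity of the support.

*Proof.* Since $\sum_{l\le m}\binom{l+k}k=\binom{m+k+1}{k+1}$, Lemma 2 applies. Put $t=\cos\vartheta_{k,R}\in[0,1)$ and $L=m+R-1$, and evaluate every $C_r$ at $t$. By interlacing of zeros, $C_r>0$ for $r<R$.

The numbers $u_r=C_{r-1}-tC_r$ are nonnegative for $1\le r\le R$. Indeed $u_1=1-t^2$, and (4) gives
$$u_{r+1}=(1-t^2)C_r+\frac{tr}{r+k-1}\,u_r.$$

Define $g_n=1$ for $n\le m-1$, then $g_{m-1+r}=C_r$ for $0\le r\le R$, and $g_n=0$ for $n\ge L$. We claim that
$$w_n(tg_n-g_{n+1})\le w_{n-1}(g_{n-1}-tg_n)\qquad(0\le n<L), \tag{6}$$
where the right side is $0$ for $n=0$.

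If $n\le m-1$, the left side is nonpositive and the right side is nonnegative. If $n=m-1+r$ with $1\le r<R$, then by (4) the claim reads
$$w_n\,\frac r{r+k-1}\,u_r\le w_{n-1}u_r,$$
which follows from (3).

Multiplying (6) by $g_n\ge0$ and summing gives (1). Lemma 1 now yields the first inequality of the theorem.

For the second, note that $C_R(\cos\phi)$ is a Laplace eigenfunction on $S^k$ with eigenvalue $R(R+k-1)$. It is positive on the cap $\phi<\vartheta_{k,R}$ and zero on its boundary, so this is the first Dirichlet eigenvalue of the cap. Cheng's theorem [9] states that, under nonnegative Ricci curvature, the first Dirichlet eigenvalue of a geodesic ball is at most that of the Euclidean ball of the same radius and dimension. For $k=1$ the two are trivially equal. Hence $R^2\le\gamma_k^2/(4\vartheta_{k,R}^2)$. ∎

**Corollary 1 (count and fineness add).** *Under (5), every $\nu$ with $\operatorname{gap}(\mu,\nu)\ge\varepsilon$ differs from $\mu$ in a moment of order at most $\gamma_k/\varepsilon+2m$. In particular, for all $b$, $d$ and $k\ge1$,*
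$$\boxed{\;N^*(b,\varepsilon,d)\le\frac{\gamma_k}{\varepsilon}+2(k+1)\,b^{1/(k+1)}\;} \tag{7}$$

*Proof.* Take $R=\lfloor\gamma_k/(2\varepsilon)\rfloor+1$ in Theorem 1. For (7), take $m=\lfloor(k+1)b^{1/(k+1)}\rfloor$, so that
$$\binom{m+k+1}{k+1}\ge\Big(\frac{m+k+1}{k+1}\Big)^{k+1}>b\ge h(m).\qquad∎$$

**Theorem 2 (the law, for all parameters).** *If $b\le1/\varepsilon$, then $N^*=2b$. If $b\ge1/\varepsilon$, then*
$$\frac{k}{8\varepsilon}<N^*(b,\varepsilon,d)\le\frac{8k}{\varepsilon},\qquad\text{where }\ k=\min\Big\{d,\ \Big\lfloor\frac{\log b}{\log(1/\varepsilon)}\Big\rfloor\Big\}.$$

*Proof.* **Few atoms.** The polynomial $\prod_i|x-x_i|^2$ vanishes on the atoms $x_i$ and is positive elsewhere, so $N^*\le2b$. If $b\le1/\varepsilon$, a diameter of $B$ holds $2b+1$ points at spacing $\varepsilon$. The weights $(-1)^j\binom{2b}j$ on these points annihilate all polynomials of degree less than $2b$. Their negative and positive parts, normalised, form a pair with gap $\varepsilon$, and the negative part has $b$ atoms.

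**Upper bound.** Let $\kappa=\lfloor\log b/\log(1/\varepsilon)\rfloor\ge1$. Then $b^{1/(\kappa+1)}<1/\varepsilon$, and (7) gives $N^*\le(6\kappa+2)/\varepsilon\le8\kappa/\varepsilon$. Also $h(1)\le d+1$, so (5) holds with $k=d$ and $m=1$. Hence $N^*\le4d/\varepsilon+2\le8d/\varepsilon$.

**Lower bound.** Work in the unit ball of $\mathbb R^k\subset\mathbb R^d$, and let $N=\lfloor k/(8\varepsilon)\rfloor$. Put $z=1-3\varepsilon/2$, so that $z\ge e^{-3\varepsilon}$. The polynomials of degree at most $N$ in $k$ variables form a space of dimension
$$D=\binom{N+k}k\le\sum_{\alpha\in\mathbb N^k}z^{|\alpha|-N}=z^{-N}(1-z)^{-k}\le\Big(\frac{2e^{3/8}}{3\varepsilon}\Big)^k<\varepsilon^{-k}.$$
By comparing volumes, a maximal $\varepsilon$-separated subset of the ball has at least $\varepsilon^{-k}$ points. Any $D+1$ of them carry a nonzero signed measure that annihilates these polynomials. Its positive and negative parts have equal mass, gap at least $\varepsilon$, and at most $D<b$ atoms each. So $N^*\ge N+1$. ∎

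## 4. The constant: a plateau at π, then steps

The examples of this section are explicit and have equal weights.

**Lemma 3 (products of polygons).** *Let $n_1,\dots,n_k$ be positive integers with $\sum_i(n_i^2+\pi^2/4)\le\pi^2/\varepsilon^2$. If $d\ge2k$ and $b\ge2^{k-1}n_1\cdots n_k$, then $N^*\ge n_1+\dots+n_k$.*

*Proof.* A regular $2n$-gon of side $\varepsilon$ has squared radius
$$\frac{\varepsilon^2}{4\sin^2(\pi/2n)}\le\frac{\varepsilon^2}{\pi^2}\Big(n^2+\frac{\pi^2}4\Big),$$
because $\sin^{-2}x\le1+x^{-2}$ on $(0,\pi/2]$. For $n=1$ the polygon is a pair of points. Alternating signs on its vertices annihilate every frequency of absolute value less than $n$, and hence every polynomial of degree less than $n$.

The product of the $k$ signed measures lives on an $\varepsilon$-separated subset of the unit ball of $\mathbb R^{2k}$. A monomial of degree less than $\sum n_i$ has degree less than $n_i$ in the $i$th pair of variables for some $i$, so it is annihilated. Each sign occurs at $2^{k-1}\prod n_i$ points. ∎

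**Theorem 3 (two-term law).** *For all $b$ and $d$,*
$$N^*\le\frac\pi\varepsilon+3b\varepsilon+2.$$
*If $d\ge4$ and $2\pi/\varepsilon\le b\le\varepsilon^{-2}$, then also*
$$N^*\ge\frac\pi\varepsilon+\frac{b\varepsilon}7-3.$$

*Proof.* **Upper bound.** Put
$$R=\Big\lfloor\frac\pi{2\varepsilon}\Big\rfloor+1,\qquad\omega=\frac\pi{2R}<\varepsilon,\qquad p=\Big\lfloor\frac{2b}R\Big\rfloor,\qquad q=p+\Big\lfloor\frac R2\Big\rfloor.$$
The interval $[p,q]$ contains more than $R/2$ integers, and $\sum w_n\le b$. So some $n\in[p,q]$ has $w_n\le p\le n$. The last assertion of Lemma 2 then gives $w_q\le p\le q$, and
$$w_n\le w_q\quad(n\ge q),\qquad\qquad w_n\ge w_q\quad(p\le n<q). \tag{8}$$
For the second inequality, either $w_n>n\ge w_q$, or $w_n\le n$ and the sequence is nonincreasing from $n$ on.

Take $t=\cos\omega$. Let $g_n=1$ for $n\le p$, then $g_{p+r}=\cos r\omega$ for $0\le r\le R$, and $g_n=0$ afterwards. The bracket in (1) is nonnegative for $n<p$. For $n=p+r$ with $0\le r<R$ it equals
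$$c_r=\sin^2\omega\,\cos\big((2r+1)\omega\big).$$
The numbers $c_r$ sum to zero. They are nonnegative when $p+r<q$ and nonpositive when $p+r\ge q$. By (8),
$$\sum_rw_{p+r}c_r\ge w_q\sum_rc_r=0.$$
Thus (1) holds. By Lemma 1, agreement through order $2(p+R)$ forces a gap of at most $2\sin(\omega/2)<\varepsilon$. Finally, $2(p+R)\le\pi/\varepsilon+8b\varepsilon/\pi+2$.

**Lower bound.** Put $A=\pi/\varepsilon\ge2\pi$, and choose
$$n_2=\lfloor b/(2A)\rfloor,\qquad n_1=\Big\lfloor\sqrt{A^2-n_2^2-5}\Big\rfloor.$$
Then $1\le n_2\le A/19$ and $2n_1n_2\le b$. Moreover
$$n_1\ge A-(n_2^2+5)/A-1\ge A-n_2/19-2.$$
Lemma 3 gives $N^*\ge A+\tfrac{18}{19}n_2-2\ge A+b\varepsilon/7-3$. ∎

**Corollary 2 (steps).** *Fix $k\ge1$. Let $\varepsilon\to0$ with $b\varepsilon^k\to\infty$ and $b\varepsilon^{k+1}\to0$, and let $d\ge2k$ vary arbitrarily. Then*
$$\pi\sqrt k\le\liminf\varepsilon N^*\le\limsup\varepsilon N^*\le\gamma_k.$$

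*Proof.* The upper bound follows from (7). For the lower bound, use Lemma 3 with all $n_i$ equal and as large as allowed. Then $n_i\sim\pi/(\varepsilon\sqrt k)$, and the construction uses $O(\varepsilon^{-k})$ points. ∎

| number of points | lower bound on $\varepsilon N^*$ | upper bound on $\varepsilon N^*$ |
|---|---|---|
| $\varepsilon^{-1}\ll b\ll\varepsilon^{-2}$ | $\pi$ | $\pi$ |
| $\varepsilon^{-2}\ll b\ll\varepsilon^{-3}$ | $4.44$ | $4.81$ |
| $\varepsilon^{-3}\ll b\ll\varepsilon^{-4}$ | $5.44$ | $6.29$ |

The three asymptotic ranges are disjoint. Raising $b$ from $\varepsilon^{-1.01}$ to $\varepsilon^{-1.99}$ gains the adversary nothing at leading order. Raising it further to $\varepsilon^{-2.01}$ gains a factor of at least $\sqrt2$.

## 5. The transport version is false (scope)

One might hope that Theorem 1 brings most of the mass of $\mu$ close to most of the mass of $\nu$. It does not.

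**Proposition 1 (almost total displacement is cheaper).** *Let $k\ge8$ and $N=\lfloor k/(44\varepsilon)\rfloor$. There are measures $\mu,\nu$ on the unit ball of $\mathbb R^k$, each on at most $2^k(N+3)$ points, which agree through order $N$ and satisfy*
$$\mu(X),\ \nu(Y)\ge1-2^{1-k/4}$$
*for two sets $X,Y$ at distance at least $\varepsilon$.*

*Proof.* Take the lower-bound construction of Theorem 2 at separation $1/2$, and scale it by $2\varepsilon$. This gives measures $\mu_0,\nu_0$ that agree through order $\lfloor k/4\rfloor$. Their supports $X,Y\subset2\varepsilon B$ are at distance at least $\varepsilon$ and have at most $2^k$ points in total. Let $S$ be a union of at most $2^k$ diameters of $B$ containing these points.

V. Markov's coefficient bound [15] implies that a univariate polynomial of degree at most $N$, bounded by $1$ on $[-1,1]$, has $n$th coefficient at most $N^n/n!$ in absolute value. Suppose $\deg P\le N$ and $|P|\le1$ on $S$. On $X\cup Y$, the homogeneous part of $P$ of degree $n>k/4$ is then bounded by
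$$(2N\varepsilon)^n/n!\le(8eN\varepsilon/k)^n\le2^{-n}.$$
The lower-degree parts cancel, so
$$\Big|\int P\,d(\mu_0-\nu_0)\Big|\le\eta:=2^{2-k/4}. \tag{9}$$

The restrictions to $S$ of polynomials of degree at most $N$ form a space of dimension at most $2^k(N+1)$. By the Hahn–Banach and Carathéodory theorems, the functional in (9) is represented on this space by a signed measure $\lambda$ on $S$, with $\|\lambda\|\le\eta$ and at most $2^k(N+1)+1$ atoms. Its total mass is zero, so $\lambda^+$ and $\lambda^-$ have the same mass, at most $\eta/2$. Normalise $\mu_0+\lambda^-$ and $\nu_0+\lambda^+$. ∎

For small $\varepsilon$, take $2^k\approx\varepsilon^{-1/2}$. Then $o(\varepsilon^{-2})$ points suffice to displace all but a vanishing fraction of the mass through order $c\,\varepsilon^{-1}\log(1/\varepsilon)$. By Theorem 3, displacing all of it is impossible beyond order $(\pi+o(1))/\varepsilon$.

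Inequality (9) also shows that tests bounded by $1$ on the ball cannot achieve our orders with a constant difference in expectation.

## 6. What the law implies

**Corollary 3 (separation, interpolation, identification).** *Let $X\subset B$ be a nonempty set of at most $b$ points, and let $n=N^*(b,\varepsilon,d)$.*

1. *Some polynomial of degree at most $n$ is positive on $X$ and negative at every point of $B$ at distance at least $\varepsilon$ from $X$.*
2. *If $X$ is $\varepsilon$-separated, every function on $X$ is interpolated by a polynomial of degree at most $n$.*
3. *If $X$ is $\varepsilon$-separated, a measure on $X$ is the only measure on $\mathbb R^d$ with its moments through order $2n+2$.*

*Proof.* (1) The moment vectors of measures on the two sets form disjoint compact convex sets. Separate them strictly by an affine functional.

(2) Otherwise a nonzero signed measure on $X$ annihilates all polynomials of degree at most $n$. Its two parts, normalised, contradict the definition of $N^*$.

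(3) Choose $\ell_i$ of degree at most $n$ with $\ell_i(x_j)=\delta_{ij}$, and replace $\ell_1$ by $1-\sum_{i\ge2}\ell_i$. The $\ell_i$ then have no common zero. So $\sum_i\ell_i(x)^2|x-x_i|^2$ is nonnegative and vanishes exactly on $X$. Any measure with the given moments is therefore supported on $X$, and the $\ell_i$ determine its weights. ∎

The order in (3) is optimal up to an absolute factor, because the examples in Theorem 2 are $\varepsilon$-separated. At that order the moments certify the number of components of the support, however unequal their masses.

**Loops.** Suppose $\mu$ is supported on $b$ round circles in $B$, linked or not. Then $h(n)\le b(2n+1)$, so (5) holds with $k=1$ and $m=4b$. By Corollary 1, any measure at gap at least $\varepsilon$ from $\mu$ differs from it by order $\pi/\varepsilon+8b$, in every dimension.

**Equal weights.** The dimension count in Theorem 2 gives no control of the weights, whereas an empirical window is uniform. The standard averaging argument for lattice rules [16] shows that the same order is reached by uniform windows.

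**Proposition 2 (uniform windows).** *Let $k\ge2$ and $\varepsilon\le2^{-8}$. There are disjoint sets $X,Y\subset S^{2k-1}$ with $|X|=|Y|\le\varepsilon^{-k}$ whose union is $\varepsilon$-separated, with the following property. The uniform measures on $X$, on $Y$ and on a $k$-dimensional torus all agree through order $\lfloor k/(128\varepsilon)\rfloor$.*

*Proof.* Let $n=\lfloor1/(64\varepsilon)\rfloor\ge4$, so that $n-1\ge1/(128\varepsilon)$. Choose a prime $p$ with $2(6n)^k\le p\le4(6n)^k$; then $p\le\varepsilon^{-k}$. Put
$$\Phi(\theta)=k^{-1/2}\big(e^{2\pi i\theta_1},\dots,e^{2\pi i\theta_k}\big).$$
For independent uniform $u,v\in\mathbb F_p^k$, set
$$X=\{\Phi(ju/p):j\in\mathbb F_p\},\qquad Y=\{\Phi((ju+v)/p):j\in\mathbb F_p\}.$$
We twice use the count
$$\#\{a\in\mathbb Z^k:|a|_1\le k\rho\}\le2^k\binom{\lfloor k\rho\rfloor+k}{k}\le(2e(\rho+1))^k.$$

A polynomial of degree at most $k(n-1)$ pulls back under $\Phi$ to a trigonometric polynomial with frequencies $|a|_1\le k(n-1)<p$. Its averages over $X$ and $Y$ equal its average over the torus, unless $a\cdot u\equiv0\pmod p$ for some such $a\ne0$. That event has probability at most $(2en)^k/p<1/2$.

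For $\theta\in[-\tfrac12,\tfrac12]^k$ and any $\theta'$, we have $|\Phi(\theta'+\theta)-\Phi(\theta')|\ge4|\theta|_1/k$. So separation can fail only if one of the vectors $ju$ ($j\ne0$) or $ju+v$ has an integer representative of $\ell^1$ norm less than $kp\varepsilon/4$. Each of these $2p-1$ vectors is uniform. Since $p\ge72n^2$, the probability of failure is at most
$$2p\big(2e(\varepsilon/4+1/p)\big)^k\le8\Big(\frac{12e}{256}+\frac{12e}{72n}\Big)^k<8\cdot4^{-k}\le\frac12.$$
Some choice of $u,v$ avoids both events. ∎

So $b$ resolved clusters of equal mass can imitate a connected manifold up to a constant fraction of the order at which Corollary 3 identifies them.

## 7. Discussion and limitations

**Exact moments.** The upper bounds concern exact agreement. They say when a forgery exists, and give no sample complexity for detecting an approximate one. Section 5 shows that this distinction matters.

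**Higher steps.** We determine the limiting constant only on the first plateau. We do not prove that $\varepsilon N^*$ converges when $b=\varepsilon^{-\alpha}$ and $k<\alpha<k+1$ with $k\ge2$, nor that a limit would be independent of $\alpha$. Our bounds establish jumps at the exponents $2$ and $3$ only.

**Manifolds.** The dimension in Theorem 1 is algebraic, since it is read from a rank. A smooth curve can have moment matrices of full rank, and then the theorem gives nothing beyond the ambient bound. The conjecture on general curved manifolds in [1] is not settled here.

## 8. Conclusion

Once $b\ge1/\varepsilon$, the number of points affects the moment order through $\log b/\log(1/\varepsilon)$, the dimension of the largest grid of spacing $\varepsilon$ that they could fill. Ambient dimensions beyond that number gain the adversary at most a constant factor. The reason is Macaulay's theorem, which makes the ranks of a moment matrix obey the growth bound of a space of that dimension. While the points are too few to fill a two-dimensional grid, the order is at most $(\pi+o(1))/\varepsilon$, the same as on a circle.
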